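# A Short Proof of Almost Sure Feasibility for Multi-Agent Assignment over Stochastic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agorio, Van Alen, Paternain, Calvo-Fullana, and Bazerque study agents that cover $M$ regions while gossiping over a random network and updating dual variables with contraction factor $1-\alpha$. Their main theorem states that, almost surely, every coverage requirement is met to within $\sqrt{\alpha M}$. We derive this bound, with the same parameter conditions, from one drift inequality and one use of the martingale law of large numbers. The Lyapunov function is a sum of two squares, one for the multipliers and one for the communication noise. The original proof relies on two restrictions that are absent from the printed theorem. Our argument also gives an explicit bound without them, and two examples show that neither can simply be deleted.

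## I. Introduction

Constrained reinforcement learning seeks policies whose long-run rewards meet prescribed thresholds. In assignment problems, each reward records whether some agent occupies a given region, and the agents must rotate among the regions. Maximizing a fixed weighted sum of the rewards need not produce this behavior. State augmentation [3] obtains it by feeding Lagrange multipliers to the policy and updating them during deployment. The method was extended to teams on a fixed graph in [2], and to graphs with random link failures in [1]. The feasibility guarantee [1, Theorem 1] is the subject of this paper.

The surrounding tools are well established. Quadratic drift arguments are classical in network scheduling [4], and Neely [5] combines them with the martingale strong law to bound time averages almost surely. Contraction of the multipliers appears in regularized primal-dual methods [6]. Valls and Leith [7] treat convex problems with multipliers known up to a uniformly bounded error. A recent consensus method [8] bounds constraint violations for separable dynamics and additive rewards, which excludes the rewards considered here. We know of no argument for [1, Theorem 1] other than the original one.

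That argument uses three propositions and six lemmas, and two of its steps need further justification. First, [1, Lemma 2] uses a bound on the *expected* multiplier error of one agent as a pathwise bound for all agents. Second, [1, Lemma 6] passes from expectations to trajectories by adding a growing number of almost sure limits.

Our proof needs neither step. It splits the multiplier error into a constant, absorbed by the feasibility margin, and a filtered zero-mean noise, whose square is added to the Lyapunov function. The resulting drift inequality telescopes along each trajectory. The centralized reference multiplier, the comparison with stationed agents, the negative binomial delay, and the final summation come from [1], [2]. The averaging step follows [5], and adding a squared error to a Lyapunov function is a familiar device in distributed optimization. Our contribution is the error decomposition and the drift inequality it yields.

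One qualification is necessary. The proof in [1] takes fewer agents than regions, and uses the training assumption in a stronger form than the printed one. **If either convention is dropped, the theorem is false in general.** We prove a statement that needs neither convention and reduces to the exact bound of [1] when they hold.

Sections II and III recall the model and algorithm. Section IV proves the theorem, with one moment estimate deferred to the Appendix. Section V gives the counterexamples, which the proof does not use, and Section VI concludes.

## II. Problem Formulation

There are $N$ agents, whose joint state $S_t=(S_t^1,\ldots,S_t^N)\in\mathcal S^N$ follows a Markov decision process. Regions $\mathcal S_1,\ldots,\mathcal S_M\subset\mathcal S$ define the rewards

$$(r(S_t))_m=\max_n \mathbb 1[S_t^n\in\mathcal S_m].\tag{1}$$

Given $c\in[0,1]^M$, the goal is

$$V(\pi):=\lim_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}r(S_t)\ \ge\ c.\tag{2}$$

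Vector inequalities are componentwise. The norm $\|\cdot\|$ is Euclidean, also for arrays. In a *product policy*, the agents choose their actions independently from their own states.

Communication takes place on a connected graph $G$ of diameter $d_G$. At each time, each edge is present with probability $p>0$, independently of the other edges and of the past.

## III. Offline Training and Online Execution

### A. Offline Training

Training produces local policies $\pi_{\theta^n}(\cdot\mid S^n,\lambda)$, with $\lambda\in\mathbb R_+^M$, by maximizing the $\lambda$-weighted reward over $T_0$ steps. Let $V_R(s;\lambda^1,\ldots,\lambda^N)$ be the expectation of $T_0^{-1}\sum_{t<T_0}r(S_t)$ when $S_0=s$ and agent $n$ uses $\lambda^n$. For a common multiplier, write $V_P(s,\lambda)=V_R(s;\lambda,\ldots,\lambda)$.

The notation of [1] suppresses $s$, but its assumptions are applied to rollouts that start wherever the previous one ended. They are therefore understood to hold for every $s$.

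**Assumption 1** (Training error). There are $\beta,\epsilon,\epsilon_0\ge0$ such that, for all $s$, $\lambda$, and product policies $\pi$,

$$\lambda^\top\big(V(\pi)-V_P(s,\lambda)\big)\le(\epsilon+\beta)\|\lambda\|+\epsilon_0.\tag{3}$$

This covers both forms found in [1]. The printed bound $\beta\|\lambda\|+\epsilon$ of [1, Assumption 1] implies (3) with $\epsilon_0=\epsilon$. The proof of [1, Lemma 2] instead uses $\|V-V_P\|\le\epsilon+\beta$, where $V$ is the value of a Lagrangian maximizer. That implies (3) with $\epsilon_0=0$.

### B. Online Execution

Fix $\eta>0$ and $\alpha\in(0,1)$, and put $a=1-\alpha$. Rollout $k$ consists of the times $kT_0,\ldots,t_k$, where $t_k=(k+1)T_0-1$. During it, agent $n$ acts with multiplier $\lambda_k^n$ and estimates each $r(S_\tau)$ by

$$(R^n_{\tau,\tau})_m=\mathbb 1[S^n_\tau\in\mathcal S_m],\qquad R^n_{\tau,t}=\max_{n'\in\mathcal N_n(t)\cup\{n\}}R^{n'}_{\tau,t-1}\quad(t>\tau),\tag{4}$$

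where $\mathcal N_n(t)$ is its neighborhood at time $t$. Starting from $\lambda_0^n=0$, it updates

$$\lambda_{k+1}^n=\Big[a\lambda_k^n+\frac{\eta}{T_0}\sum_{\tau=kT_0}^{t_k}\big(c-R^n_{\tau,t_k}\big)\Big]_+.\tag{5}$$

This is [1, Algorithm 2].

**Assumption 2** (Lipschitz values). There is $L>0$ such that, for all $s$ and all multipliers,

$$\|V_P(s,\lambda)-V_R(s;\lambda^1,\ldots,\lambda^N)\|\le L\max_n\|\lambda-\lambda^n\|_\infty.\tag{6}$$

Let $\mathcal F_k$ be generated by the states through time $kT_0$ and the actions and links before that time. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Gossip never overestimates a reward, so

$$Y_k^{n,m}=\sum_{\tau=kT_0}^{t_k}\big(r(S_\tau)-R^n_{\tau,t_k}\big)_m\tag{7}$$

counts the rewards from region $m$ that agent $n$ misses in rollout $k$. The network enters the proof only through two moments of this count.

**Proposition 1.** *With $\mu=d_G/p$, for all $k,n,m$,*

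$$\mathbb E_kY_k^{n,m}\le\mu,\qquad \mathbb E_k\big[(Y_k^{n,m})^2\big]\le2\mu^2.\tag{8}$$

*Proof.* See the Appendix. ∎

## IV. Feasibility Analysis

### A. Main Result

**Assumption 3** (Stationing). Agents can be stationed in the regions: for any set of at most $N$ regions, some product policy has $(V(\pi))_m=1$ on all of them.

This is the form in which [1, Lemma 1] uses controlled invariance [1, Assumption 3]. It includes the requirement, implicit there, that the regions can be reached.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\|c\|_\infty<1$, $\|c\|_1\le N-1$, and*

$$\delta:=1-\|c\|_\infty-M(\epsilon+\beta)>0,\qquad \alpha\ge\frac{\eta d_G}{pT_0}\frac{ML}{\delta}.\tag{9}$$

*Set $B=\max\{M,\ 4N/M+4\epsilon_0/\eta\}$. Then, almost surely,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}r(S_t)\ \ge\ c-\mathbf 1\sqrt{\alpha B}.\tag{10}$$

**Corollary 1** (Theorem 1 of [1]). *The error in (10) is $\sqrt{\alpha M}$ in each of these cases:*

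1. *$\epsilon_0=0$ and $N<M$, the setting of the proof in [1] (see its Lemmas 1 and 2);*
2. *the training assumption holds as printed in [1], and $N+M\epsilon/\eta\le M^2/4$.*

*Proof.* We have $B=M$ exactly when $N+M\epsilon_0/\eta\le M^2/4$, and $M-1\le M^2/4$ for every $M$. ∎

Since (9) forces $M\epsilon<1$, the inequality in the second case is automatic for the values $N=5$, $M=6$, $\eta=0.5$ used in the experiments of [1].

### B. Proof of Theorem 1 and Supporting Results

If $\|c\|_\infty\le\alpha$, the right side of (10) is nonpositive and there is nothing to prove. We therefore assume $\|c\|_\infty>\alpha$, which gives $\delta^2\le\delta\le a$.

We begin with the margin available under a common multiplier.

**Lemma 1.** *For all $s$ and $\lambda\ge0$,*

$$\lambda^\top\big(c-V_P(s,\lambda)\big)\le\epsilon_0-\frac{\delta}{M}\|\lambda\|.\tag{11}$$

*Proof.* Form $u$ by adding $1-\|c\|_\infty$ to $c$ in a coordinate where $\lambda$ is largest. Then $u\in[0,1]^M$ and $\|u\|_1\le N$, so $\lambda^\top u$ is at most the sum of the $\min(N,M)$ largest entries of $\lambda$. A policy $\pi$ that stations agents in those regions thus satisfies

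$$\lambda^\top V(\pi)\ge\lambda^\top c+(1-\|c\|_\infty)\|\lambda\|_\infty.$$

Now use $\|\lambda\|_\infty\ge\|\lambda\|/M$ and (3). ∎

Let $\bar r_k=T_0^{-1}\sum_{\tau=kT_0}^{t_k}r(S_\tau)$. Put $\kappa=L\eta/(\alpha T_0)$, so that the second condition in (9) reads $\kappa\mu\le\delta/M$. Define $x_k\in\mathbb R^M$ and $v_k\in\mathbb R^{N\times M}$, both starting at zero, by

$$x_{k+1}=[ax_k+c-\bar r_k]_+,\qquad v_{k+1}=av_k+\kappa\,(Y_k-\mathbb E_kY_k).\tag{12}$$

Here $\eta x_k$ is the multiplier that a fully informed agent would hold, and $v_k$ is the filtered communication noise. Both are $\mathcal F_k$-measurable.

**Lemma 2.** *The function $\Phi_k=\|x_k\|^2+\|v_k\|^2$ satisfies*

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\Big(1+\frac a2\Big)\big(\alpha\|x_k\|^2-B\big).\tag{13}$$

*Proof.* We first claim that, on every trajectory and for all $n,m$,

$$L\,\big|(\lambda_k^n-\eta x_k)_m\big|\le\frac\delta M+\alpha v_k^{n,m}.\tag{14}$$

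This holds at $k=0$. Suppose it holds at $k$. Since $[\cdot]_+$ is 1-Lipschitz, (5) and (12) bound the left side at $k+1$ by

$$a\Big(\frac\delta M+\alpha v_k^{n,m}\Big)+\alpha\kappa Y_k^{n,m}=a\frac\delta M+\alpha\kappa\,\mathbb E_kY_k^{n,m}+\alpha v_{k+1}^{n,m}.$$

As $\kappa\,\mathbb E_kY_k^{n,m}\le\kappa\mu\le\delta/M$, the claim follows by induction.

The Markov property gives $\mathbb E_k\bar r_k=V_R(S_{kT_0};\lambda_k^1,\ldots,\lambda_k^N)$. By (6) and (14), this vector is within distance $\delta/M+\alpha\|v_k\|$ of $V_P(S_{kT_0},\eta x_k)$. Applying Lemma 1 at $\lambda=\eta x_k$, the terms in $\delta/M$ cancel:

$$x_k^\top(c-\mathbb E_k\bar r_k)\le\frac{\epsilon_0}{\eta}+\alpha\|x_k\|\|v_k\|\le\frac{\epsilon_0}{\eta}+\frac\alpha4\|x_k\|^2+\alpha\|v_k\|^2.$$

Now square the two recursions in (12). For the first, use $\|c-\bar r_k\|^2\le M$. For the second, each of the $NM$ noise entries has conditional mean zero and, by (8), conditional variance at most $2\kappa^2\mu^2\le2\delta^2/M^2\le 2a/M^2$. Hence

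$$\begin{aligned}
\mathbb E_k\|x_{k+1}\|^2&\le\Big(a^2+\frac{a\alpha}{2}\Big)\|x_k\|^2+2a\alpha\|v_k\|^2+M+\frac{2a\epsilon_0}{\eta},\\
\mathbb E_k\|v_{k+1}\|^2&\le a^2\|v_k\|^2+\frac{2aN}{M}.
\end{aligned}$$

Add these inequalities. The coefficient of $\|x_k\|^2$ equals $1-\alpha(1+a/2)$. The coefficient of $\|v_k\|^2$ is $a^2+2a\alpha\le(a+\alpha)^2=1$. The constant is $M+\frac a2(4N/M+4\epsilon_0/\eta)\le(1+a/2)B$. ∎

We use the strong law for bounded martingale differences (see, e.g., [5, Theorem 4]): *if the $D_k$ are uniformly bounded, $D_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbb E_kD_k=0$, then $K^{-1}\sum_{k<K}D_k\to0$ almost surely.*

*Proof of Theorem 1.* By (12), the entries of $x_k$ and $v_k$ are bounded in absolute value by $1/\alpha$ and $\kappa T_0/\alpha$, respectively. The strong law therefore applies to $D_k=\Phi_{k+1}-\mathbb E_k\Phi_{k+1}$. Summing (13), with $\Phi_0=0\le\Phi_K$, gives

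$$\Big(1+\frac a2\Big)\sum_{k<K}\big(\alpha\|x_k\|^2-B\big)\le\sum_{k<K}D_k=o(K)\quad\text{a.s.}$$

By Cauchy–Schwarz, $\limsup_K K^{-1}\sum_{k<K}\|x_k\|\le\sqrt{B/\alpha}$ almost surely. Finally, (12) gives $c-\bar r_k\le x_{k+1}-x_k+\alpha x_k$, so

$$c-\frac1K\sum_{k<K}\bar r_k\le\frac{x_K}{K}+\frac\alpha K\sum_{k<K}x_k\le\mathbf 1\big(\sqrt{\alpha B}+o(1)\big).$$

An incomplete last rollout changes the time average by $O(T_0/T)$, and (10) follows. ∎

**Remark 1.** For $M\ge2$, the same proof gives an error linear in $\alpha$. Set $\gamma=(1-\|c\|_\infty)(M^{-1/2}-M^{-1})$. Using $\|\lambda\|_\infty\ge\|\lambda\|/\sqrt M$ in Lemma 1 adds $-2a\gamma\|x_k\|$ to the right side of (13). Averaging this term instead of the quadratic one yields (10) with error $\alpha B/(a\gamma)$.

**Remark 2.** Allowing $\epsilon_0>0$ matters for disjoint regions. If $\epsilon_0=0$, letting $\lambda\to0$ along each coordinate axis in Assumptions 1–3 gives $V_P(s,0)\ge(1-\epsilon-\beta)\mathbf 1$. Then $\delta>0$ forces $\|V_P(s,0)\|_1>M-1$, which $N<M$ agents cannot achieve on disjoint regions. The second case of Corollary 1 does apply to such systems, as Example 1 shows.

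## V. Examples

The examples below show that $B$ must depend on both $\epsilon_0/\eta$ and $N$. We do not claim that its form is optimal. In each example, the parametric class consists of the single policy described, so that policy is the training optimum.

### A. Additive Training Error

**Example 1.** Take two agents joined by an edge, with $\mathcal S=\{1,2,3\}$ and $\mathcal S_m=\{m\}$. An action is either *stay* or the name of a region. If either agent plays *stay*, neither moves. Otherwise, the agents move to the two regions not named by agent 1. Assumption 3 holds.

The policy names region $m$ with probability $q_m(\lambda)\propto\exp(-100\lambda_m)$, so

$$V_R=\frac{r(s)}{T_0}+\Big(1-\frac1{T_0}\Big)\big(\mathbf 1-q(\lambda^1)\big).$$

Assumption 2 holds with $L$ independent of $\eta$ and $T_0$. Every policy satisfies $\lambda^\top V(\pi)\le\|\lambda\|_1-\min_j\lambda_j$. Since $ze^{-100z}\le1/(100e)$,

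$$\lambda^\top(V(\pi)-V_P)\le\sum_m q_m(\lambda)\big(\lambda_m-\min_j\lambda_j\big)+\frac{\|\lambda\|_1}{T_0}\le\frac{2}{100e}+\frac{\sqrt3}{T_0}\|\lambda\|.$$

For $T_0\ge200$, the printed assumption of [1] thus holds with $\epsilon=\beta=0.01$. Take $c=(0.9,0,0)$ and $\alpha=0.01$, so that $\delta=0.04$.

All multiplier entries lie in $[0,\eta/\alpha]$. For small enough $\eta$, condition (9) holds and $q_1\ge0.3$ at all times. By Fatou's lemma, the lower limit of the average coverage of region 1 has expectation at most $0.7<0.9-\sqrt{0.03}$. The bound $\sqrt{\alpha M}$ fails, although $N<M$.

With $\eta=1$ and $T_0$ large, the same system satisfies (9) and the second case of Corollary 1.

### B. Arbitrarily Many Agents

**Example 2.** Take $M=1$, $\mathcal S=\{0,1\}$, and $\mathcal S_1=\{1\}$. The graph is a star centered at agent 1, with $p=1/2$. An action is either *go*, which sends the agent to state 1, or a nonnegative number. If all agents play numbers $z^1,\ldots,z^N$, agent 1 moves to state 1 with probability

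$$\big[1-400\max_n|z^n-z^1|\big]_+.$$

In every other case, an agent playing a number moves to state 0. All agents start at 0, and the policy plays $z^n=\lambda^n$.

Set $T_0=10^5$, $c=0.9$, and $\alpha=\eta=\epsilon=\beta=0.01$. Since $V_P\ge1-1/T_0$, both forms of the training assumption hold. So do Assumption 2 with $L=800$, Assumption 3, and (9) with $\delta=0.08$, for every $N\ge2$.

Only agent 1 ever visits the region, so $\lambda_k^1=\eta x_k\le\lambda_k^n$. Suppose some leaf $n$ is disconnected throughout rollout $k$. Then (5) gives

$$\lambda_{k+1}^n-\lambda_{k+1}^1\ge\eta\min(c,\bar r_k).$$

If $\bar r_k\ge1/4$, this difference is at least $1/400$, which forces $\bar r_{k+1}\le1/T_0$. Thus, whatever the value of $\bar r_k$, we have $\bar r_k+\bar r_{k+1}\le5/4$.

The probability that no such leaf exists is $(1-2^{-T_0})^{N-1}$, which is at most $1/4$ for large $N$. Then $\mathbb E[\bar r_k+\bar r_{k+1}]\le5/4+3/16<3/2$ for all $k$. By Fatou's lemma, the lower limit of the average coverage has expectation at most $3/4$, whereas $c-\sqrt{\alpha M}=0.8$.

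## VI. Conclusion

The feasibility guarantee of [1] follows from a stationing margin, two moments of the missed-reward count, and one drift inequality. Placing the communication noise in the Lyapunov function removes the need for a uniform bound on the multiplier error, and for a separate passage from expectations to trajectories. The same calculation covers additive training errors and teams of any size, where the printed theorem needs correction.

## Appendix: Proof of Proposition 1

Fix $k,n,m$, and write $Y=Y_k^{n,m}=\sum_{l=0}^{T_0-1}I_l$, where $I_l\in\{0,1\}$ is the term of (7) with $\tau=t_k-l$. Let $Z$ be a sum of $d_G$ independent geometric variables on $\{1,2,\ldots\}$ with parameter $p$.

Condition on the history through time $\tau$. If region $m$ is empty, then $I_l=0$. Otherwise, fix an agent in that region and a shortest path from it to $n$. The path has at most $d_G$ edges. The successive waiting times for the bit to cross them are independent geometric variables, and $I_l=1$ requires their sum to exceed $l$. Therefore $\mathbb E_kI_l\le\mathbb P(Z>l)$, and summing over $l$ gives $\mathbb E_kY\le\mathbb EZ=\mu$.

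Since $I_jI_l\le I_{\max(j,l)}$, we also have $Y^2\le\sum_l(2l+1)I_l$. Hence

$$\mathbb E_kY^2\le\sum_{l\ge0}(2l+1)\,\mathbb P(Z>l)=\mathbb EZ^2=\mu^2+\frac{d_G(1-p)}{p^2}\le2\mu^2.\qquad∎$$
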